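# Imitation Learning by Coaching with a Horizon-Free Number of Oracle Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative imitation learning comes with a guarantee even when the oracle lies outside the learner's policy space. He, Daumé and Eisner proved that DAgger with coaching has task loss at most $J(\pi^*)+uT\epsilon+O(1)$. Here $T$ is the horizon, $u$ bounds the cost of one mistake, and $\epsilon$ is the best surrogate loss on the visited states. Their proof uses on the order of $uT\log T$ iterations and infinitely many oracle labels in each. Later analyses use finitely many labels, but at least linearly many in $uT$. We show that the number of labels need not depend on $u$ or $T$ at all. For linear policies in dimension $d$ and a surrogate with slope at most $b$ and curvature at least $m$, it suffices to query the oracle in $\tilde O(d(1+b^2/m))$ individual states. We assume neither realizability nor any condition on noise or coverage. The coefficient of $uT\epsilon$ is $1+\delta$ for greedy policies. For symmetric surrogates it is exactly $1$ if the policies may randomize on near-ties. A lower bound shows that the dependence on $d$ and $b^2/m$ is optimal up to logarithms.

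## 1 Introduction

A policy trained only on an oracle's trajectories can drift into states it has never seen, and its loss can grow quadratically with the horizon $T$ [3]. DAgger [2] avoids this by asking the oracle about the states that the learner visits. He, Daumé and Eisner [1] extended DAgger with a coach, who shows easier actions early in training. Their main theorem bounds the excess task loss by $uT$ times the best surrogate loss in the policy space, plus a constant.

This guarantee asks a great deal of the oracle. A constant additive term means a per-step error within $1/(uT)$ of the benchmark, and a learner that labels randomly chosen states needs about $uT$ labels to notice an event that rare. Recent bounds accordingly use order $uT$ labels when the oracle is in the policy space [4], and order $(uT)^2$ for general policy spaces that do not contain it [5]. Selective querying has been analyzed under a well-specified model of the oracle [7]. That assumption fails in the hard problems for which coaching was designed.

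We propose to let the learner observe many states and label very few (Section 3). In a first stage the learner requests one label per iteration, always in a state whose features are still novel. It sets all familiar states aside, although it may be making mistakes there. In a second stage we fit a *coach* to the familiar states from a small sample of labels. The coach belongs to the policy space, so its disagreement with the learner can be measured without the oracle. A binary search with logarithmically many coaches then determines how to weight the learner's policies.

Our main result is Theorem 3. It attains the guarantee of [1, Theorem 4] with a total number of labels that is independent of $u$ and $T$ and nearly linear in the dimension. To our knowledge, no horizon-free label bound was known for this guarantee. Theorem 5 gives a nearly matching lower bound, and shows that the curvature assumed in [1] cannot be dropped (Section 4).

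## 2 Background

We consider a decision problem with states $S$, a set $A$ of $K\ge2$ actions, horizon $T$ and immediate loss $L(s,a)\in[0,1]$. For a policy $\pi$, let $J(\pi)$ be its expected total loss and $d_\pi$ its state distribution averaged over the $T$ steps. The oracle $\pi^*$ is an arbitrary deterministic policy. A *mixture* $\bar\pi$ draws $\pi_i$ with probability $p_i$ and follows it for the whole episode. Thus $J(\bar\pi)=\sum_ip_iJ(\pi_i)$ and $d_{\bar\pi}=\sum_ip_id_{\pi_i}$.

The learner can run policies and record states, but it does not observe the task loss. A *label* is the value $\pi^*(s)$ in one recorded state. We write $\|x\|_G^2=x^\top Gx$.

### 2.1 Imitation by Classification

Let $\Pi\subset\mathbb R^d$ be a compact convex set of weight vectors with diameter at most $D$. Let $\Phi(s)$ be the $K\times d$ matrix with rows $\phi(s,a)^\top$, and suppose $\|\Phi(s)\|_F\le R$. A vector $w$ assigns the scores $z=\Phi(s)w$. Its *greedy policy* takes the highest-scoring action, with ties broken in a fixed order. The surrogate loss is
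$$\ell(s,w)=f(\Phi(s)w,\pi^*(s)).$$

**Assumption 1.** There is a closed convex set $\mathcal Z$ containing all score vectors $\Phi(s)w$, $w\in\Pi$, on which each $f(\cdot,a)$ is $m$-strongly convex, $b$-Lipschitz and valued in $[0,\ell_{\max}]$. Moreover, $f(z,a)\ge1$ whenever $a$ is not the greedy action for $z$.

These are the conditions of [1, Theorems 5 and 6], written for a vector of scores. With two actions and centered features, they reduce to the scalar conditions $|f'|\le b$ and $f''\ge m$ used there, up to constant factors.

We call $f$ *symmetric* if $\mathcal Z$ is closed under permuting coordinates and $f(z,a)$ is unchanged when one permutation is applied to both $z$ and $a$. The usual squared, logistic and exponential losses are symmetric.

Let $Q^{\pi^*}_t(s,a)$ be the $t$-step loss of taking $a$ and then following the oracle. We assume throughout that $Q_t^{\pi^*}(s,a)-Q_t^{\pi^*}(s,\pi^*(s))\le u$ for all $s,a$ and $t\le T$, and that $uT\ge1$. Ross et al. [2] showed the following.

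**Theorem 1.** *For every policy $\pi$,*
$$J(\pi)\le J(\pi^*)+uT\Pr_{s\sim d_\pi,\,a\sim\pi(s)}[a\ne\pi^*(s)].$$

The bound extends to mixtures by averaging.

### 2.2 Dataset Aggregation and Coaching

For a policy or mixture $\pi$, define
$$\epsilon(\pi)=\min_{w\in\Pi}\mathbb E_{s\sim d_\pi}[\ell(s,w)].$$
In each iteration DAgger runs its current policy, labels the visited states and refits on all the data so far. Its benchmark $\epsilon_N$ is $\epsilon(\bar\pi)$ for the uniform mixture of its $N$ policies.

Coaching replaces the label in iteration $i$ by a *hope action*, which maximizes $\lambda_i\,\mathrm{score}_{\pi_i}(s,a)-L(s,a)$. Let $\tilde\epsilon_N$ be the benchmark computed with hope actions. With infinitely many samples per iteration and a rapidly decreasing $\lambda_i$, He et al. obtain the following [1, Theorem 4].

**Theorem 2.** *After $N$ iterations, with $N$ of order $uT\log T$, one of the learned policies satisfies $J(\pi)\le J(\pi^*)+uT\tilde\epsilon_N+O(1)$.*

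Their proof uses a gap between the immediate losses of the actions, under which the hope action equals the oracle's action after some iteration $n_\lambda$. Hence $|\tilde\epsilon_N-\epsilon_N|\le\ell_{\max}n_\lambda/N$. A term of this size is already absorbed in their $O(1)$. Their proof also bounds the average loss of the learned policies. The guarantee to be attained is therefore
$$J(\bar\pi)\le J(\pi^*)+uT\,\epsilon(\bar\pi)+O(1).\tag{1}$$

## 3 Imitation with Few Labels

Two difficulties arise when labels are scarce. The learner cannot estimate its own error, which may be as small as $1/T$. Also, each update changes the state distribution, so earlier labels may say little about the states now visited. Curvature helps with both, because two weight vectors with small surrogate loss must give similar scores in most states. Scores can be compared without labels.

We use a smoothed surrogate. For a radius $r>0$, set
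$$\tilde f(z,a)=\min_{y\in\mathcal Z}\Big\{f(y,a)+\frac{\|z-y\|^2}{r^2}\Big\},\qquad h(s,w)=\tilde f(\Phi(s)w,\pi^*(s)).$$
One label in $s$ reveals the whole function $h(s,\cdot)$. Given $\delta,\beta\in(0,1)$, the parameters are
$$\sigma=\tfrac14\min\{m,2/r^2\},\qquad\kappa=\frac2{\sigma r^2},\qquad\zeta=\frac\delta{10},\qquad\alpha=\frac\zeta\kappa,\qquad\theta=\frac{\zeta^2}{30\kappa^2},$$
$$\omega=4+4\ln\Big(1+\frac{\sigma D^2R^2}\theta\Big),\qquad\eta=\frac{\zeta^2\beta}{40\kappa\ln(e+\ell_{\max}d\omega/\theta)}.$$
Note that $\kappa\ge4$ and that no parameter involves $u$ or $T$.

A *decision rule* maps scores to a possibly random action. The policy $\pi_i$ applies a fixed decision rule to $\Phi(s)w_i$. We write $\mathrm{Proj}_i$ for projection onto $\Pi$ in the norm $\|\cdot\|_{\Sigma_i}$.

---
**Algorithm 1** Coaching with Few Labels

*Stage 1.* Choose any $w_1\in\Pi$ and set $\Sigma_0=I/(\sigma D^2)$. For $i=1,2,\dots$:

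1. Run $\pi_i$ without the oracle. Let $P_i$ be the distribution of the recorded states.
2. Let $\tau_i(s)=\operatorname{tr}(\Phi(s)\Sigma_{i-1}^{-1}\Phi(s)^\top)$. Call $s$ *novel* in iteration $i$ if $\tau_i(s)>\theta$, and *familiar* otherwise.
3. If the novel states have $P_i$-probability zero, set $N=i-1$ and go to Stage 2.
4. Let $\nu_i$ be the restriction of $n_iP_i$ to the novel states, with $n_i$ chosen so that $\int\tau_i\,d\nu_i=\eta$.
5. Draw $s_i$ from $\tau_i\,d\nu_i/\eta$ and request its label. Set $\hat g_i=\eta\,\nabla_wh(s_i,w_i)/\tau_i(s_i)$.
6. Set $G_i=\int\Phi^\top\Phi\,d\nu_i$, $\ \Sigma_i=\Sigma_{i-1}+G_i$, and $w_{i+1}=\mathrm{Proj}_i(w_i-\Sigma_i^{-1}\hat g_i/\sigma)$.

*Stage 2.* For $0\le k\le N$, let $p^{(k)}=(n_1,\dots,n_k,0,\dots,0)\in\mathbb R^{N+1}$. Say that $k$ *passes* if the review described below returns $\Delta(p^{(k)})\le4/\alpha$. Index $0$ always passes.

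7. Review $p^{(N)}$. If $N$ passes, set $k=N$ and $p'=(0,\dots,0,1)$, and review $p'$.
8. Otherwise, bisect to find $k<N$ such that $k$ passes and $k+1$ fails. Set $p'=p^{(k+1)}$.
9. Return the mixture of $\pi_1,\dots,\pi_{N+1}$ with weights proportional to $p'+\frac14\alpha\Delta(p')\,p^{(k)}$.
---

To *review* a vector $p\ge0$, form the measure $Q_p$ on pairs $(s,i)$ whose $i$th part is $p_iP_i$ restricted to the states familiar in iteration $i$. Use Lemma 4 below to fit a *coach* $\hat w\in\Pi$ that minimizes $\int h(s,w)\,dQ_p$ up to a factor $1+\zeta$. The review returns the weight of the states where coach and learner clearly disagree:
$$\Delta(p)=Q_p\{(s,i):\|\Phi(s)(\hat w-w_i)\|>2r\}.$$
Each vector is reviewed at most once. Passing need not be monotone in $k$, since bisection only has to keep one passing and one failing endpoint. As in [1], we assume that convex subproblems are solved exactly.

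### 3.1 Theoretical Analysis

Our main result is the following.

**Theorem 3.** *Suppose Assumption 1 holds, and let $\delta,\beta\in(0,1)$. Algorithm 1, with suitable parameters, has these guarantees.*

*(a) With greedy policies, it returns a mixture $\bar\pi$ such that, with probability at least $1-\beta$,*
$$J(\bar\pi)\le J(\pi^*)+(1+\delta)\,uT\,\epsilon(\bar\pi)+1.$$
*The total number of labels is*
$$O\!\left(\frac{d\,(1+b^2/m)\,\Lambda^2}{\delta^4\beta}\right),\qquad\Lambda=\ln\!\Big(2+d+\frac{b^2}m+\ell_{\max}+mD^2R^2+\frac1{\delta\beta}\Big).\tag{2}$$

*(b) If $f$ is symmetric and the policies may randomize on near-ties, then with probability at least $1-\beta$,*
$$J(\bar\pi)\le J(\pi^*)+uT\,\epsilon(\bar\pi)+1.$$
*The number of labels is (2) with $\delta=1/K$.*

*In both cases the number of iterations obeys the same bound as the number of labels. Each iteration uses $O(uT\log(2uT))$ unlabeled rollouts, with a constant depending on the other parameters. If the distributions $d_{\pi_i}$ are available exactly, the term $+1$ can be removed.*

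At least one component of $\bar\pi$ satisfies the same bound, as in Theorem 2. To obtain uniform weights, round the weights to multiples of $1/N'$ and repeat policies accordingly. For a suitable $N'=O(uT)$ this changes the bound by $O(1)$ and costs no labels.

Like Theorem 2, the guarantee is relative to the states the algorithm visits. When the transitions do not depend on the actions, $\epsilon$ is the same number for every algorithm.

To prove the theorem, we bound the length and the regret of Stage 1, analyze the coach, and then show that the weights of Stage 2 cancel the additive regret. Until the final step, we replace the last condition of Assumption 1 by the following one.

**Robustness.** If $z,z'\in\mathcal Z$ and $\|z-z'\|\le3r$, then for every $a$ the decision rule at $z$ chooses an action other than $a$ with probability at most $f(z',a)$.

Let $\mathrm{err}(s,w)$ be the probability that the decision rule at $\Phi(s)w$ differs from $\pi^*(s)$. The distributions $P_i$ may be arbitrary and may depend on everything before iteration $i$.

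**Lemma 1.** *The function $\tilde f(\cdot,a)$ is nonnegative, differentiable and $2\sigma$-strongly convex. It satisfies $\tilde f\le f$ on $\mathcal Z$ and $\|\nabla\tilde f\|^2\le2\kappa\sigma\tilde f$. For $w,w'\in\Pi$,*
$$\|\Phi(s)(w-w')\|\le2r\quad\Longrightarrow\quad\mathrm{err}(s,w)\le h(s,w').\tag{3}$$

*Proof.* The bounds $0\le\tilde f\le f$ follow from the definition. The function $\tilde f$ is a Moreau envelope, so its gradient is Lipschitz with constant $2/r^2=\kappa\sigma$. Its conjugate is the conjugate of $f$ restricted to $\mathcal Z$, plus $\|\cdot\|^2/(2\kappa\sigma)$. This conjugate is $(1/m+1/(\kappa\sigma))$-smooth, so $\tilde f$ has strong convexity at least $\frac12\min\{m,\kappa\sigma\}=2\sigma$ (see [20, Chapters 5 and 6]). A gradient step gives $0\le\tilde f-\|\nabla\tilde f\|^2/(2\kappa\sigma)$.

For (3), let $y$ attain the minimum that defines $h(s,w')$. If $\|y-\Phi(s)w'\|>r$, then $h(s,w')\ge1$. Otherwise $\|y-\Phi(s)w\|\le3r$, and robustness gives $\mathrm{err}(s,w)\le f(y,\pi^*(s))\le h(s,w')$. ∎

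The norm of a positive semidefinite matrix is at most its trace. Hence, for all $x$ and $y$,
$$\|\Phi(s)x\|^2\le\tau_i(s)\|x\|^2_{\Sigma_{i-1}},\qquad\|\Phi(s)^\top y\|^2_{\Sigma_{i-1}^{-1}}\le\tau_i(s)\|y\|^2.\tag{4}$$

**Lemma 2.** *Stage 1 stops with $N\le d\omega/\eta$, and $\sum_{i\le N}\nu_i(S)\le d\omega/\theta$.*

*Proof.* We have $\operatorname{tr}(\Sigma_{i-1}^{-1}G_i)=\eta$, so $\det\Sigma_i\ge(1+\eta)\det\Sigma_{i-1}$. Novel states have $\tau_i>\theta$, so $\nu_i(S)\le\eta/\theta$ and $\operatorname{tr}G_i\le R^2\eta/\theta$.

Suppose $k$ updates have been made. Put $x=k\eta/d$ and $B=\sigma D^2R^2/\theta$. The AM–GM inequality for the eigenvalues of $\Sigma_0^{-1}\Sigma_k$ gives $k\ln(1+\eta)\le d\ln(1+xB)$. Therefore
$$x/2\le\ln(1+x)+\ln(1+B)\le x/4+1+\ln(1+B),$$
so $x\le\omega$. Both claims follow. ∎

Next we bound the regret on novel states. Define
$$H_i(w)=\int h(s,w)\,d\nu_i,\qquad F_k(w)=\sum_{i\le k}H_i(w),\qquad E_k=\sum_{i\le k}H_i(w_i).$$

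**Lemma 3.** *With probability at least $1-\beta/2$, for all $0\le k\le N$ and all $w\in\Pi$,*
$$E_k\le(1+5\zeta)F_k(w)+2,\tag{5}$$
$$\|w_{k+1}-w\|^2_{\Sigma_k}\le2\kappa r^2\,(F_k(w)+1).\tag{6}$$

*Proof.* Let $\mathbb E_i$ denote expectation over $s_i$, given the past and $P_i$. In iteration $i$, write $\|\cdot\|_*$ for the $\Sigma_{i-1}^{-1}$-norm. The vector $\xi_i=\nabla H_i(w_i)-\hat g_i$ has $\mathbb E_i\xi_i=0$. By (4) and Lemma 1,
$$\mathbb E_i\|\xi_i\|_*^2\le\mathbb E_i\|\hat g_i\|_*^2\le\eta\int\|\nabla\tilde f(\Phi(s)w_i,\pi^*(s))\|^2d\nu_i\le2\kappa\sigma\eta\,H_i(w_i).\tag{7}$$

*Step 1: an inequality for all $w$.* Suppose $x'=\mathrm{Proj}_i(x-\Sigma_i^{-1}g/\sigma)$. Projection does not increase the distance to $w\in\Pi$. Expanding the square therefore gives
$$g^\top(x-w)-\tfrac\sigma2\|x-w\|^2_{G_i}\le\tfrac\sigma2\|x-w\|^2_{\Sigma_{i-1}}-\tfrac\sigma2\|x'-w\|^2_{\Sigma_i}+\frac{\|g\|_*^2}{2\sigma}.\tag{8}$$
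Let $q_i(x)=\xi_i^\top(x-w_i)+\frac\sigma2\|x-w_i\|^2_{G_i}$. By strong convexity,
$$H_i(w_i)-H_i(w)\le\Big[\hat g_i^\top(w_i-w)-\tfrac\sigma2\|w_i-w\|^2_{G_i}\Big]-q_i(w).$$

To handle the last term we use an auxiliary sequence, a device from [17]. Set $v_1=w_1$ and $v_{i+1}=\mathrm{Proj}_i(v_i-\Sigma_i^{-1}\nabla q_i(v_i)/\sigma)$. Since $q_i$ is quadratic,
$$-q_i(w)=\Big[\nabla q_i(v_i)^\top(v_i-w)-\tfrac\sigma2\|v_i-w\|^2_{G_i}\Big]+\xi_i^\top(w_i-v_i)-\tfrac\sigma2\|v_i-w_i\|^2_{G_i}.$$
The identity $\operatorname{tr}(\Sigma_{i-1}^{-1}G_i)=\eta$ implies $G_i\Sigma_{i-1}^{-1}G_i\preceq\eta G_i$. As $\eta\le1/2$,
$$\frac{\|\nabla q_i(v_i)\|_*^2}{2\sigma}\le\frac{\|\xi_i\|_*^2}\sigma+\tfrac\sigma2\|v_i-w_i\|^2_{G_i}.$$

Apply (8) to both bracketed expressions and sum over $i\le k$. Using $\sigma\|w_1-w\|^2_{\Sigma_0}\le1$, we get
$$E_k+\tfrac\sigma2\|w_{k+1}-w\|^2_{\Sigma_k}+\tfrac\sigma2\|v_{k+1}-w\|^2_{\Sigma_k}\le F_k(w)+1+V_k+X_k,\tag{9}$$
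where
$$V_k=\frac1\sigma\sum_{i\le k}\big(\|\hat g_i\|_*^2+\|\xi_i\|_*^2\big),\qquad X_k=\sum_{i\le k}\xi_i^\top(w_i-v_i).$$
Neither $V_k$ nor $X_k$ depends on $w$.

*Step 2: the random terms are relatively small.* Define
$$Z_k=1+E_k+\min_{w\in\Pi}F_k(w),\qquad Y_k=\frac{V_k}{\zeta Z_k}+\frac{X_k^2}{\zeta^2Z_k^2}.$$
The sequence $Z_k$ is nondecreasing, and $Z_i$ is determined before $s_i$ is drawn. If $Y_k\le1$, then $V_k+X_k\le2\zeta Z_k$.

Suppose $Y_{i-1}\le1$. For $k=i-1$ and a minimizer $w$ of $F_{i-1}$, the right side of (9) is at most $2Z_{i-1}$. Hence $\sigma\|w_i-v_i\|^2_{\Sigma_{i-1}}\le8Z_{i-1}$. By (7) and Cauchy–Schwarz,
$$\mathbb E_iV_i\le V_{i-1}+4\kappa\eta H_i(w_i),\qquad\mathbb E_iX_i^2\le X_{i-1}^2+16\kappa\eta H_i(w_i)Z_{i-1}.$$
Consequently
$$\mathbb E_iY_i\le Y_{i-1}+\frac{20\kappa\eta}{\zeta^2}\cdot\frac{H_i(w_i)}{1+E_i}.$$
By Lemma 2,
$$\sum_{i\le N}\frac{H_i(w_i)}{1+E_i}\le\ln(1+E_N)\le\ln(1+\ell_{\max}d\omega/\theta).$$
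Stop the process at the first $k$ with $Y_k>1$, or at $N$ if there is none. By the choice of $\eta$, the stopped value has expectation at most $\beta/2$. Thus, with probability at least $1-\beta/2$, every $Y_k$ is at most $1$.

On this event, (9) and $Z_k\le1+E_k+F_k(w)$ give
$$(1-2\zeta)E_k+\tfrac\sigma2\|w_{k+1}-w\|^2_{\Sigma_k}\le(1+2\zeta)(F_k(w)+1).$$
Since $\zeta\le1/10$, we have $(1+2\zeta)/(1-2\zeta)\le1+5\zeta$, which yields (5). Since $4/\sigma=2\kappa r^2$, we also get (6). ∎

We now construct the coach. Its guarantee has no additive term, which matters because the total weight of the familiar states is unbounded. The proof combines leverage sampling [14, 15] with a stability argument for smooth losses [18].

**Lemma 4.** *Let $Q$ be a known finite measure on states and $H(w)=\int h(s,w)\,dQ$. Let $\beta'\in(0,1)$ and $\varepsilon=\zeta\beta'/4$. With $n=\lceil4\kappa d/\varepsilon+8d\ln(d/\varepsilon)\rceil$ labels, one can find $\hat w\in\Pi$ such that $H(\hat w)\le(1+\zeta)\min_\Pi H$ with probability at least $1-\beta'$.*

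*Proof.* States with $\Phi(s)=0$ add a nonnegative constant to $H$, so we may discard them. If no mass remains, any $\hat w$ will do.

Let $G=\int\Phi^\top\Phi\,dQ$ have rank $d'$, and set $\tau(s)=\operatorname{tr}(\Phi(s)G^+\Phi(s)^\top)$. Almost surely the rows of $\Phi(s)$ lie in the range of $G$, and $\int\tau\,dQ=d'$. Draw $s_1,\dots,s_n$ independently from $\tau\,dQ/d'$ and label them. Put $h_j(w)=d'h(s_j,w)/\tau(s_j)$, and let $\hat w$ be the least-norm minimizer of $\sum_jh_j$ over $\Pi$. As in (7),
$$\mathbb E\,h_j(w)=H(w),\qquad\|\nabla h_j(w)\|^2_{G^+}\le2\kappa\sigma d\,h_j(w).$$

Call a sample of size $n$ *good* if $\sum_j\frac{d'}{\tau(s_j)}\Phi(s_j)^\top\Phi(s_j)\succeq\frac n2G$. After whitening by $G$, the summands are independent positive semidefinite $d'\times d'$ matrices with mean $I$ and norm at most $d'$. By the matrix Chernoff bound [19], such a sum has an eigenvalue below $n/2$ with probability at most $d'e^{-n/(8d')}\le\varepsilon$.

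For the analysis, draw one more state. Let $w^+$ minimize the sum of all $n+1$ losses, and let $w^{-j}$ be the fit without the $j$th. Put $x=w^{-j}-w^+$. If the sample without $j$ is good, then
$$\frac{\sigma n}2\|x\|_G^2\le\sum_{l\ne j}\big(h_l(w^+)-h_l(w^{-j})\big)\le h_j(w^{-j})-h_j(w^+)\le\|\nabla h_j(w^{-j})\|_{G^+}\|x\|_G.$$
The three inequalities use strong convexity at the minimizer $w^{-j}$, optimality of $w^+$, and convexity of $h_j$. It follows that
$$h_j(w^{-j})-h_j(w^+)\le\frac2{\sigma n}\|\nabla h_j(w^{-j})\|^2_{G^+}\le\varepsilon\,h_j(w^{-j}).$$

Let $H^*=\min_\Pi H$. The state $s_j$ is independent of the other $n$ states. Averaging over $j$ gives
$$(1-\varepsilon)\,\mathbb E[\mathbf 1_{\rm good}H(\hat w)]\le\mathbb E\Big[\frac1{n+1}\sum_jh_j(w^+)\Big]\le H^*.$$
Hence
$$\mathbb E[\mathbf 1_{\rm good}(H(\hat w)-H^*)]\le\Big(\frac1{1-\varepsilon}-1+\varepsilon\Big)H^*\le3\varepsilon H^*.$$
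By Markov's inequality, the failure probability is at most $\varepsilon+3\varepsilon/\zeta\le\beta'$. If $H^*=0$, the excess loss is zero almost surely on good samples, and the same bound holds. ∎

We can now analyze both stages together.

**Theorem 4.** *Under the robustness condition, with probability at least $1-\beta$ the weights $p$ returned by Algorithm 1 satisfy*
$$\sum_ip_i\,\mathbb E_{P_i}[\mathrm{err}(s,w_i)]\le(1+\delta)\min_{w\in\Pi}\sum_ip_i\,\mathbb E_{P_i}[\ell(s,w)].$$
*The algorithm uses $O(\kappa d\Lambda_0^2/(\delta^2\beta))$ labels and iterations, where $\Lambda_0=\ln(2+d+\kappa+\ell_{\max}+mD^2R^2+1/(\delta\beta))$.*

*Proof.* Stage 1 uses at most $N_0=d\omega/\eta=O(\kappa d\Lambda_0^2/(\delta^2\beta))$ labels. Stage 2 makes at most $\log_2N_0+3=O(\Lambda_0)$ reviews. Run each with $\beta'=\beta/(2\log_2N_0+6)$. Together they use $O(\kappa d\Lambda_0^2/(\delta\beta))$ labels. With probability at least $1-\beta$, Lemma 3 holds and every coach satisfies Lemma 4. We work on this event.

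Define the *surplus* of a weight vector $p$ against $w\in\Pi$ by
$$\Psi(p,w)=\sum_ip_i\,\mathbb E_{P_i}\big[(1+\delta)h(s,w)-\mathrm{err}(s,w_i)\big].$$
It is linear in $p$. Since $h\le\ell$, it suffices to show that the returned vector has nonnegative surplus against every $w$.

*Novel states.* By (3), $\mathrm{err}(s,w_i)\le h(s,w_i)$. By (5), the novel states therefore contribute at least $\zeta F_j(w)-2$ to $\Psi(p^{(j)},w)$. They contribute nothing for the vector $(0,\dots,0,1)$.

*Familiar states.* Fix a reviewed vector $p$ with coach $\hat w$, and let $H(w)=\int h(s,w)\,dQ_p$. Outside the disagreement set, (3) gives $\mathrm{err}(s,w_i)\le h(s,\hat w)$. Thus
$$\int\mathrm{err}(s,w_i)\,dQ_p\le(1+\zeta)H(w)+\Delta(p).$$
The familiar states therefore contribute at least $-\Delta(p)$ to $\Psi(p,w)$, for every $w$.

More is true if $w$ *tracks the learner*, meaning that $\|\Phi(s)(w_i-w)\|\le r$ almost everywhere under $Q_p$. In that case $\mathrm{err}(s,w_i)\le h(s,w)$, so the familiar states contribute at least $\delta H(w)$. Also $\|\Phi(s)(\hat w-w)\|>r$ on the disagreement set. Strong convexity and the nonnegativity of $H$ at the midpoint of $\hat w$ and $w$ give
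$$r^2\Delta(p)\le\int\|\Phi(s)(\hat w-w)\|^2dQ_p\le\frac2\sigma\big(H(\hat w)+H(w)\big)\le3\kappa r^2H(w).$$
So the familiar states contribute at least $\alpha\Delta(p)$ when $w$ tracks the learner. Both bounds also hold for $p^{(0)}=0$, with $\Delta(0)=0$.

Let $k$ and $p'$ be as in Stage 2, and write $\Delta=\Delta(p')$. We know that $\Delta(p^{(k)})\le4/\alpha$. We also know that either $p'$ has no novel states or $\Delta>4/\alpha$. Fix $w\in\Pi$.

**Case 1:** $F_k(w)\le14\kappa/\zeta^2$. If $s$ is familiar in an iteration $i\le k+1$, then (4) and (6) give
$$\|\Phi(s)(w_i-w)\|^2\le2\kappa r^2\theta\,(F_{i-1}(w)+1)\le2\kappa r^2\theta\cdot\frac{15\kappa}{\zeta^2}=r^2.$$
Thus $w$ tracks the learner for both $p^{(k)}$ and $p'$. It follows that $\Psi(p^{(k)},w)\ge-2$ and $\Psi(p',w)\ge\alpha\Delta/2$. Therefore
$$\Psi(p',w)+\tfrac14\alpha\Delta\,\Psi(p^{(k)},w)\ge0.$$

**Case 2:** $F_k(w)>14\kappa/\zeta^2$. Now
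$$\Psi(p^{(k)},w)\ge\frac{14}\alpha-2-\frac4\alpha\ge\frac8\alpha,\qquad\Psi(p',w)\ge-2\Delta.$$
Again $\Psi(p',w)+\frac14\alpha\Delta\,\Psi(p^{(k)},w)\ge0$. ∎

It remains to derive robustness from Assumption 1. Part (b) of the next lemma uses the gap between the surrogate and a randomized prediction, an idea we take from [10].

**Lemma 5.** *Suppose Assumption 1 holds.*

*(a) For $\delta_0\in(0,1)$, the loss $(1+\delta_0)f$ is robust for the greedy rule, with $3r=\delta_0/(2b)$.*

*(b) If $f$ is symmetric, the loss $f/(1+\frac1{4K})$ is robust, with $3r=1/(8Kb)$, for a rule that acts uniformly at random on near-ties and greedily otherwise.*

*Proof.* (a) If $a$ is not greedy for $z$, then $(1+\delta_0)f(z',a)\ge(1+\delta_0)(1-\delta_0/2)\ge1$. If $a$ is greedy, the error is zero.

(b) We first find $\gamma\in[0,b]$ such that
$$f(z,a)\ge1-\gamma(z_a-z_{a'})\qquad\text{for all }z\in\mathcal Z\text{ and }a\ne a'.\tag{10}$$
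Let $\psi(t)=\inf\{f(z,a):z\in\mathcal Z,\ z_a-z_{a'}\le t\}$. This function is convex and nonincreasing. By symmetry it does not depend on the pair $a,a'$.

If $z_a<z_{a'}$, then $f(z,a)\ge1$. If $z_a=z_{a'}$, then $f(z,a)=f(z,a')$, and at most one of the two actions is greedy. Hence $\psi(0)\ge1$.

Averaging the coordinates $a$ and $a'$ of a point of $\mathcal Z$ keeps it in $\mathcal Z$ and moves it by at most $|z_a-z_{a'}|$. Thus $\psi(0)$ is finite and $\psi(t)\ge\psi(0)-bt$ for $t\ge0$. The right derivative of $\psi$ at zero is then a subgradient $-\gamma\in[-b,0]$, which proves (10).

Let $g$ be the gap between the two largest scores in $z$. The rule acts greedily if $\gamma g\ge\frac1{2K}$, and uniformly at random otherwise. Replacing $z$ by $z'$ changes each quantity $\gamma(z_a-z_{a'})$ by at most $\frac1{4K}$.

In the greedy case, the error is zero if $a$ is the chosen action. For every other $a$, (10) gives $f(z',a)\ge1+\frac1{4K}$. In the random case, the error is $1-\frac1K$. For every $a$, (10) then gives $f(z',a)\ge1-\frac3{4K}\ge(1-\frac1K)(1+\frac1{4K})$. ∎

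*Proof of Theorem 3.* For (a), let $\delta_0=\delta/8$ and $\rho=1+\delta_0$. For (b), let $\delta_0=1/(32K)$ and $\rho=1/(1+\frac1{4K})$. Run Algorithm 1 on the loss $\rho f$, with accuracy $\delta_0$, failure probability $\beta/2$, and the rule and radius from Lemma 5. In both cases $\kappa=O(1+b^2/(m\delta_0^2))$, so Theorem 4 gives the count (2).

Let $P_i$ be the empirical distribution of $M$ independent draws from $d_{\pi_i}$, each taken at a uniformly random step of a fresh rollout. Put $\varepsilon_0=1/(3uT)$. We require, for every $i\le N+1$ and every $w\in\Pi$,
$$\begin{aligned}\mathbb E_{d_{\pi_i}}[\mathrm{err}(s,w_i)]&\le(1+\delta_0)\,\mathbb E_{P_i}[\mathrm{err}(s,w_i)]+\varepsilon_0,\\ \mathbb E_{P_i}[\ell(s,w)]&\le(1+\delta_0)\,\mathbb E_{d_{\pi_i}}[\ell(s,w)]+\varepsilon_0.\end{aligned}\tag{11}$$
Condition on the past and fix $w$. By Bernstein's inequality, each bound holds with $\varepsilon_0/2$ in place of $\varepsilon_0$, except with probability $\exp(-\Omega(M\delta_0\varepsilon_0/\ell_{\max}))$.

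The loss $\ell(s,\cdot)$ is $bR$-Lipschitz. It therefore suffices to take a union bound over the iterations and over a net of $\Pi$ of radius $\varepsilon_0/(6bR)$. Thus (11) holds with probability at least $1-\beta/2$ for
$$M=O\Big(\frac{\ell_{\max}uT}{\delta_0}\Big(d\ln(2+bRDuT)+\ln\frac{N_0}\beta\Big)\Big).$$

Combining (11) with Theorem 4, for the normalized weights $p$,
$$\sum_ip_i\,\mathbb E_{d_{\pi_i}}[\mathrm{err}(s,w_i)]\le\rho(1+\delta_0)^3\epsilon(\bar\pi)+3\varepsilon_0.$$
The coefficient is at most $1+\delta$ in case (a) and at most $1$ in case (b). Theorem 1 now gives both bounds. If $P_i=d_{\pi_i}$, we do not need (11), and the additive term vanishes. ∎

## 4 A Lower Bound

The factor $db^2/m$ in (2) also appears in the regret bound of [1]. We show that it is necessary up to logarithms. The construction hides one exceptional state [21] among nearly orthogonal feature vectors [22].

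**Theorem 5.** *Let $m\in(0,1]$, and let $n\ge4$ be an integer with*
$$n<\frac T4,\qquad\ln n\le\frac{d-1}{36},\qquad n\ln n\le\frac{d-1}{1152\,m}.$$
*There are $n$ two-action problems satisfying Assumption 1, with a symmetric surrogate of curvature at least $m$, with $u=1$, and with $b,R,D,\ell_{\max}$ bounded by absolute constants, such that the following holds. Any learner that uses at most $n/4$ labels, with unlimited rollouts and an arbitrary output policy $\pi$, has*
$$J(\pi)>J(\pi^*)+2T\epsilon(\pi)+1$$
*with probability at least $1/2$ on one of these problems.*

*Proof.* Put $c^2=4\ln n/(d-1)$, so that $c\le1/3$. There are unit vectors $v_1,\dots,v_n\in\mathbb R^{d-1}$ with $|v_j^\top v_l|\le c$ for $j\ne l$. Indeed, by Hoeffding's inequality, normalized random sign vectors violate this with probability at most $n(n-1)e^{-(d-1)c^2/2}<1$.

The states are $1,\dots,n$, drawn independently and uniformly at every step. The actions are $\pm1$, the features are $\phi(j,a)=\frac a2(1,v_j)$, and $\Pi$ is the ball of radius $4$. Let $\mathcal Z=\{(t/2,-t/2):|t|\le6\}$ and
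$$f(z,a)=(1-t)_+^3+m(1-t)^2,\qquad t=z_a-z_{-a}.$$
In problem $j^*$, the oracle takes action $-1$ in state $j^*$ and $+1$ elsewhere. The immediate loss is $1$ for disagreeing with the oracle and $0$ otherwise. Thus $u=1$ and $J(\pi^*)=0$.

Consider $w=(1+3c,\,-(2+3c)v_{j^*})\in\Pi$. The oracle's action has margin exactly $1$ in state $j^*$, and margin in $[1,1+6c]$ in every other state. So every policy has
$$\epsilon(\pi)\le36mc^2\le\frac1{8n}.$$

Fix the randomness of the learner and its rollouts, and answer every query with $+1$. Let $x_j$ be the probability, averaged over time, that the resulting policy takes $-1$ in state $j$. At least $3n/4$ states are never queried. If $j^*$ is one of them, the learner returns this same policy in problem $j^*$, and its loss is
$$\frac Tn\Big(1-x_{j^*}+\sum_{j\ne j^*}x_j\Big).$$
The expression in parentheses is below $1/2$ for at most one value of $j^*$. Hence, for at least $3n/4-1\ge n/2$ values of $j^*$,
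$$J(\pi)\ge\frac T{2n}>\frac T{4n}+1\ge2T\epsilon(\pi)+1.$$
Averaging over the fixed randomness proves the theorem. ∎

For large $d$, the number of labels must therefore be
$$\Omega\Big(\min\Big\{T,\ \frac{d/m}{\log(d/m)},\ e^{d/36}\Big\}\Big).$$
When the middle term is the smallest, this matches (2) up to logarithms for fixed $\delta$ and $\beta$. When $m\to0$ and $d$ is a sufficiently large multiple of $\log T$, it becomes $\Omega(T)$. So convexity alone does not allow a horizon-free bound polynomial in $d$. In these problems a label determines $L(s,\cdot)$, so the lower bound also applies to learners that request hope actions.

## 5 Related Work

The guarantee (1) is due to Ross et al. [2], and its coached form to He et al. [1]. Our coach serves a different purpose from theirs. It stands in for the oracle on unlabeled states and needs no access to the task loss.

The closest results count labels per state. Li and Zhang [4] obtain constant excess loss from $O(uT\log|\mathcal B|)$ labels when a finite class $\mathcal B$ contains the oracle. Their agnostic algorithm [5] uses order $(uT)^2$ labels and samples from a covering distribution. It competes with the 0-1 loss of general classes, a benchmark we do not address. The horizon-free bounds of Foster et al. [6] count whole trajectories, each with $T$ labels. Judah et al. [8] reduce active imitation to a sequence of $T$ active classification problems, and Sekhari et al. [7] query selectively under a well-specified feedback model. Recent work also studies noisy oracles [23] and realizable value functions [24].

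Stage 1 is an importance-weighted relative of the Online Newton Step [9]. Querying by leverage appears in selective sampling under a linear noise model [11], and the distinction between novel and familiar states is central to KWIK learning [13]. Worst-case selective sampling [12] preserves mistake bounds but gives no comparable bound on the number of labels. Active regression achieves relative error with few labels for fixed data [14, 15] and for streams [16]. Those results bound the loss of a fitted vector. Here we must bound the errors of the deployed policies, whose state distributions react to the labels received. The main new step is Stage 2, which accounts for all unlabeled familiar states with logarithmically many fits and removes the additive regret.

## 6 Conclusion and Future Work

We have shown that the guarantee of imitation learning by coaching can be attained with $\tilde O(d(1+b^2/m))$ oracle labels, whatever the horizon and the cost of a mistake. This count is nearly optimal in the dimension and the curvature. Only the number of unlabeled rollouts grows with $uT$.

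Three questions remain open. Our label bound grows as $1/\beta$, and a logarithmic dependence may be possible. We have not determined the best dependence on $\delta$ or $K$. Finally, we reach the coefficient $1$ only for symmetric surrogates and with randomization on near-ties. We do not know whether greedy policies can reach it with a horizon-free number of labels.

## References

[1] H. He, H. Daumé III, and J. Eisner. Imitation learning by coaching. In *NIPS*, 2012.

[2] S. Ross, G. J. Gordon, and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. In *AISTATS*, 2011.

[3] S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. In *AISTATS*, 2010.

[4] Y. Li and C. Zhang. Interactive and hybrid imitation learning: Provably beating behavior cloning. In *NeurIPS*, 2025.

[5] Y. Li and C. Zhang. Agnostic interactive imitation learning: New theory and practical algorithms. In *ICML*, 2024.

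[6] D. J. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. In *NeurIPS*, 2024.

[7] A. Sekhari, K. Sridharan, W. Sun, and R. Wu. Selective sampling and imitation learning via online regression. In *NeurIPS*, 2023.

[8] K. Judah, A. Fern, T. G. Dietterich, and P. Tadepalli. Active imitation learning: Formal and practical reductions to i.i.d. learning. *JMLR*, 2014.

[9] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[10] D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. In *NeurIPS*, 2020.

[11] N. Cesa-Bianchi, C. Gentile, and F. Orabona. Robust bounds for classification via selective sampling. In *ICML*, 2009.

[12] N. Cesa-Bianchi, C. Gentile, and L. Zaniboni. Worst-case analysis of selective sampling for linear classification. *JMLR*, 2006.

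[13] L. Li, M. L. Littman, and T. J. Walsh. Knows what it knows: A framework for self-aware learning. In *ICML*, 2008.

[14] P. Drineas, M. W. Mahoney, and S. Muthukrishnan. Sampling algorithms for $\ell_2$ regression and applications. In *SODA*, 2006.

[15] X. Chen and E. Price. Active regression via linear-sample sparsification. In *COLT*, 2019.

[16] C. Chen, Y. Li, and Y. Sun. Online active regression. In *ICML*, 2022.

[17] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.

[18] N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *NIPS*, 2010.

[19] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[20] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[21] S. Dasgupta. Coarse sample complexity bounds for active learning. In *NIPS*, 2005.

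[22] T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*, 2020.

[23] V. Sriraman, P. Liu, D. Hsu, and A. Block. Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923, 2026.

[24] L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, and D. J. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.
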